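# Locally Two-Pierceable Convex Sets Can Be Pierced by $d+1$ Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helly's theorem fails for piercing with two points: however large $h$ is, there is a family of discs in which every $h$ members can be pierced by two points although the whole family cannot. Katchalski and Nashtir conjectured in 1999 that, for convex sets in the plane and large $h$, a third point always suffices. We prove this conjecture and extend it to every dimension. If every $h(d)$ members of a finite family of convex sets in $\mathbb R^d$ can be pierced by two points, then the family can be pierced by $d+1$ points, and $d+1$ is optimal. When the subfamilies are pierced by $k$ points, the optimal number for the whole family is $\Theta_k(d^{k-1})$ for fixed $k$. For fixed $d$ it is subquadratic in $k$, with an exponent that tends to $2$ as $d$ grows. As an application, we obtain a robust Helly theorem for $k$-piercing and a clustering tester whose witnesses have size independent of the proximity parameter.

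## 1 Introduction

Given a finite family $\mathcal F$ of convex sets in $\mathbb R^d$, one would like to learn from its small subfamilies whether $k$ points can pierce it. For $k=1$, Helly's theorem says that subfamilies of size $d+1$ settle the question. For $k,d\ge2$, no bounded size does. It is then natural to ask for which $T$ subfamilies of bounded size can separate the following two cases:

- $\mathcal F$ can be pierced by $k$ points,
- $\mathcal F$ cannot be pierced by $T$ points.

Say that $\mathcal F$ has property $\Pi(k,h)$ if every $h$ or fewer of its members can be pierced by $k$ points. Let $g(k,d)$ be the least $T$ such that, for some $h$, every finite family of convex sets in $\mathbb R^d$ with property $\Pi(k,h)$ can be pierced by $T$ points. Thus $g(1,d)=1$. Katchalski and Nashtir [15] conjectured that $g(2,2)=3$ and proved this for some restricted families. Our main result determines $g(2,d)$ for all $d$.

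**Theorem 1.** *For every $d\ge1$ there is an $h=h(d)$ with the following property. If every $h$ or fewer members of a finite family of convex sets in $\mathbb R^d$ can be pierced by two points, then the whole family can be pierced by $d+1$ points. No choice of $h$ allows $d$ points, even for unit balls. That is, $g(2,d)=d+1$.*

One might guess from this that $g(k,d)$ is roughly $kd$. It is in fact superlinear in each parameter.

**Theorem 2.** *For every $k\ge2$ there is an $a_k>0$ such that, for all $d$,*
$$a_k\,d^{k-1}\le g(k,d)\le (d+1)^{k-1}+\sum_{j=0}^{k-3}(d+1)^j .$$

**Theorem 3.** *There is an absolute constant $C$ such that, for every fixed $d$ and all $k\ge2$,*
$$\Omega_d\big(k^{2-Cd^{-1/4}}\big)\le g(k,d)\le O_d\big(k^{2-\frac{2}{d+2}}\log^{d-1}k\big).$$

The upper bounds use a compactness argument, so they come with no explicit value of $h$.

**Connection to Clustering:** Covering points by $k$ translates of a convex body is a $k$-piercing problem. In order to test it, Chakraborty, Pratap, Roy and Saraf [9] conjectured a robust Helly theorem: if almost all subfamilies of size $k(d+1)$ are $k$-pierceable, then $k$ points pierce almost all the sets. We show that such a statement holds, for some fixed size of subfamily, exactly when its conclusion allows at least $g(k,d)$ points.

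### 1.1 Other related work

Exact Helly numbers for two-piercing exist for axis-parallel boxes (Danzer and Grünbaum [11]) and for homothetic triangles, but not for translates of a symmetric hexagon (Katchalski and Nashtir [14]). An example of Kahn, presented in [9], rules them out for discs. The lower bound in Theorem 1 is a $d$-dimensional form of that example.

The $(p,q)$-theorem of Alon and Kleitman [4] implies that $g(k,d)$ is finite. Their method bounds $g(k,d)$ by the size of weak $\epsilon$-nets for convex sets, with $\epsilon$ slightly below $1/k$. General bounds for such nets cannot give our results:

- In the plane, the threshold for nets of three points is exactly $1/2$ [20], which just misses the conjecture.
- For small fixed $\epsilon$, weak nets can require $e^{\Omega(\sqrt d)}$ points [17], whereas the bound in Theorem 2 is polynomial in $d$.
- For fixed $d$, weak $1/k$-nets can require $k^{\sqrt{d/2}+O(1)}$ points [5], whereas the exponent in Theorem 3 is always below $2$.

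Rubin's upper bounds for weak nets [19] have exponent about $d-\frac12$. They essentially match the upper bound of Theorem 3 in the plane, so that bound is of interest for $d\ge3$.

Our proofs pass to Ramsey-homogeneous sequences, as in the work of Bukh and Matoušek [6] and of Bukh and Nivasch [8]. The structure of a single such sequence was found by Pór [18]. Lemmas 7 and 9 are versions of his Theorem 1.3 and Lemma 4.3, and we include short proofs. Observation 8 is in the spirit of stair-convexity [7]. The main new step is Lemma 11, which concerns the interaction of two sequences.

### 1.2 Organization of the paper

Section 2 collects definitions and known tools. Section 3 proves Theorem 1, and Section 4 proves Theorems 2 and 3. Section 5 gives the application to testing.

## 2 Preliminaries

### 2.1 Definitions

Throughout, $n=d+1$ and $[m]=\{1,\dots,m\}$. For the upper bounds we identify a point of $\mathbb R^d$ with the vector in $\mathbb R^n$ obtained by appending the coordinate $1$. A nonzero vector in the cone generated by some points is then a positive multiple of a point in their convex hull.

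**Piercing:** A family is *$k$-pierceable* if some set of at most $k$ points meets all its members. This depends only on which subfamilies have a common point. In a finite family of convex sets we can preserve that information while making all sets compact: choose a point in each nonempty intersection, and replace each set by the hull of its chosen points. By then passing to small neighborhoods, we can make all sets open instead.

**Orders of magnitude:** In an ordered field, $a\ll b$ means that $m|a|<|b|$ for every integer $m\ge1$. We call $a$ *infinitesimal* if $a\ll1$ and *infinite* if $1\ll a$.

### 2.2 Known theorems

We use Carathéodory's theorem and the following two facts (see [16]).

- *(Tverberg.)* Any $d(d+1)+1$ points in $\mathbb R^d$ can be split into $d+1$ parts whose convex hulls have a common point.
- If finitely many compact convex sets in $\mathbb R^d$ have a common point, then the lexicographic minimum of their intersection is also the lexicographic minimum of the intersection of at most $d$ of them.

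By Tarski's theorem, these statements hold for polytopes over every real closed field. We also need the density theorem of Fox, Gromov, Lafforgue, Naor and Pach [12]; see [13, Theorem 1.1].

**Theorem 4.** *Let $\Omega\subset\mathbb R^D$ be finite. Let $E\subseteq\Omega^N$ be defined by a Boolean combination of at most $r$ polynomial inequalities of degree at most $r$, and suppose that $|E|\ge\alpha|\Omega|^N$. Then $E$ contains a product $\Omega_1\times\dots\times\Omega_N$ with $|\Omega_j|\ge c|\Omega|$ for all $j$, where $c=c(D,N,r,\alpha)>0$.*

### 2.3 Sampling

The next lemma is a standard compression argument; compare [2, 10].

**Lemma 5.** *Let $\nu$ be a probability distribution on a finite family of convex sets in $\mathbb R^d$. Suppose that any $k$ points miss members of total weight at least $\epsilon$. Then $m\ge kd$ independent samples from $\nu$ are $k$-pierceable with probability at most $m^{kd}(1-\epsilon)^{m-kd}$.*

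**Proof.** We may assume that the sets are compact. A $k$-pierceable sample is pierced by $k$ points, each of which is the lexicographic minimum of the intersection of $d$ sampled sets, with repetitions allowed. These points are specified by a list of $kd$ positions in the sample. For each of the $m^{kd}$ lists, at least $m-kd$ samples are independent of the specified points, and each of them is pierced with probability at most $1-\epsilon$. ∎

## 3 Helly-type theorem for two piercing of convex sets

### 3.1 Reduction to homogeneous sequences

Let $K$ be a real closed field. Consider $k$-tuples $\omega(t)=(x^1(t),\dots,x^k(t))$ of vectors in $K^n$ with last coordinate $1$, indexed by *times* $t\in\mathbb Q$. We call the superscripts *colors*. The sequence $\omega$ is *homogeneous* if:

- any $n$ vectors of one color at distinct times are linearly independent, and
- for every polynomial $f$ with integer coefficients, the sign of $f(\omega(t_1),\dots,\omega(t_r))$ is the same for all $t_1<\dots<t_r$.

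Thus a condition given by such signs depends only on the relative order of the times involved. Every open interval of $\mathbb Q$ is order-isomorphic to $\mathbb Q$, so the restriction to it is again a homogeneous sequence.

A vector is *defined over* $P\subset\mathbb Q$ if its coordinates are rational functions, with integer coefficients, of the tuples $\omega(p)$, $p\in P$. A *$T$-net* is a set of at most $T$ nonzero vectors, defined over a finite set $P$, with the following property. For every coloring $\chi:\mathbb Q\setminus P\to[k]$, one of these vectors lies in
$$\operatorname{cone}\{x^{\chi(t)}(t):t\in\mathbb Q\setminus P\}.$$

**Lemma 6.** *If every homogeneous sequence with parameters $k,d$ has a $T$-net, then $g(k,d)\le T$.*

**Proof.** Suppose that $g(k,d)>T$. Enumerate as $f_1,f_2,\dots$ the integer polynomials in finitely many $k$-tuples. We first show that for every $M$ there are a family $\mathcal F$ that is not $T$-pierceable and disjoint nonempty sets $\Omega_1,\dots,\Omega_M$ of $k$-tuples, with all their points in general position, such that:

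(a) each of $f_1,\dots,f_M$ has a single sign when its arguments are taken from sets $\Omega_j$ with strictly increasing indices;

(b) every member of $\mathcal F$ is pierced by some tuple of $\Omega_j$, for every $j$.

Let $N$ be large in terms of $M$, and let $\epsilon>0$ be small. Choose $h\ge kd$ with $h^{kd}(1-\epsilon)^{h-kd}<1$. Take a finite family $\mathcal F$ of open convex sets that has property $\Pi(k,h)$ and is not $T$-pierceable. By Lemma 5, for every distribution on $\mathcal F$ some $k$ points miss weight less than $\epsilon$. The minimax theorem gives a finite multiset $\Omega$ of $k$-tuples such that each member of $\mathcal F$ is missed by at most $\epsilon|\Omega|$ of them. By repeating and perturbing the tuples, we may assume that $|\Omega|\ge N^2$ and that all their points are distinct and in general position.

At least half the elements of $\Omega^N$ have distinct entries. Classify these elements by the signs of $f_1,\dots,f_M$ on all increasing subsequences, and apply Theorem 4 to the largest class. We obtain $N$ disjoint subsets of $\Omega$, each of size at least $c|\Omega|$, on whose product all these signs are constant. By Ramsey's theorem, $M$ of these subsets satisfy (a). The constant $c$ does not depend on $\epsilon$, so we may take $\epsilon<c$, which gives (b).

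Now let $M\to\infty$ along a subsequence on which the sign of each $f_i$ in (a) is eventually constant. Any finitely many of these limiting sign conditions are realized over $\mathbb R$. By the compactness theorem of first-order logic, all of them are realized by a homogeneous sequence over some real closed field.

Take a $T$-net for this sequence, defined over $P$. Membership in a cone uses only finitely many generators, and the space of colorings is compact. Hence there is a finite set $W\subset\mathbb Q\setminus P$ such that every coloring of $W$ already generates a cone containing a net vector.

Consider the statement that the net vectors are well defined, are nonzero, and have this property for $W$. By quantifier elimination, it follows from finitely many of the limiting signs. So, for a large $M$ in our subsequence, it remains true when the times in $P\cup W$ are assigned in order to $\Omega_1,\Omega_2,\dots$, and each $\omega(t)$ is replaced by an arbitrary tuple from its assigned set.

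Fix the tuples for $P$. This fixes at most $T$ nonzero real vectors. Given $F\in\mathcal F$, use (b) to choose the tuples and colors for $W$ so that all the chosen points lie in $F$. Then one of the fixed vectors is a positive multiple of a point of $F$. So $T$ points pierce $\mathcal F$, a contradiction. ∎

### 3.2 The structure of one color

Let $x(t)$ be one color of a homogeneous sequence.

**Lemma 7.** *There are an open interval $I$ and a basis of $K^n$, defined over finitely many times outside $I$, with the following property. For $t\in I$ the coordinates $x_1(t),\dots,x_n(t)$ in this basis are positive, and the ratios $\rho_j(t)=x_{j+1}(t)/x_j(t)$ satisfy*
$$\rho_j(t)\ll\rho_j(t')\qquad\text{for } j\in[d]\text{ and } t<t' \text{ in } I.$$

**Proof.** Write $[t_1,\dots,t_n]$ for the determinant of $x(t_1),\dots,x(t_n)$, with the overall sign that makes it positive for increasing times. Fix times $a_1<\dots<a_d<b_1<\dots<b_d$, let $I=(a_d,b_1)$, and put
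$$x_j(t)=[a_1,\dots,a_{j-1},t,b_j,\dots,b_d].$$
These are linear forms in $x(t)$, and they are positive on $I$. Evaluating them at $a_1,\dots,a_d$ and at one time of $I$ gives a nonsingular triangular matrix. So they are the coordinates in some basis.

Fix $j$, and put $\langle t,t'\rangle=[a_1,\dots,a_{j-1},t,t',b_{j+1},\dots,b_d]$. Then $\rho_j(t)=\langle a_j,t\rangle/\langle t,b_j\rangle$. For $t<t'$ in $I$, the three-term Plücker relation gives
$$\rho_j(t')-\rho_j(t)=\frac{\langle a_j,b_j\rangle\langle t,t'\rangle}{\langle t,b_j\rangle\langle t',b_j\rangle}>0 .$$
Hence, for $t_1<\dots<t_4$ in $I$ and $u_i=\rho_j(t_i)$,
$$R(t_1,t_2,t_3,t_4):=\frac{\langle t_1,t_3\rangle\langle t_2,t_4\rangle}{\langle t_1,t_2\rangle\langle t_3,t_4\rangle}=\frac{(u_3-u_1)(u_4-u_2)}{(u_2-u_1)(u_4-u_3)}.$$
Take five increasing times in $I$ and let $\theta=(u_3-u_2)/(u_4-u_3)$. The first four give $R\ge1+\theta$, and the last four give $R\ge1+1/\theta$. By homogeneity, $R\ge2$ for every increasing quadruple in $[a_j,b_j]$. In particular, $\rho_j(t')/\rho_j(t)=R(a_j,t,t',b_j)\ge2$. Subdividing $(t,t')$ shows that this ratio is at least $2^m$ for every $m$. ∎

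From now on we restrict time to $I$ and use these coordinates. Polynomial signs still depend only on the order of the times.

A *cut vector* is a list of times $s=(s_1<\dots<s_d)$. It divides $I$ into open *windows* $I_1<\dots<I_n$. Define $Z(s)\in K^n$ by
$$Z_j(s)=\prod_{l<j}\rho_l(s_l).$$
A vector $v$ *has direction $+j$* with respect to $s$ if $v_j>0$ and $v_l/Z_l(s)\ll v_j/Z_j(s)$ for all $l\ne j$. Direction $-j$ is defined in the same way, with $v_j<0$. Positive combinations of vectors with a common direction have that direction. By Lemma 7, $x(t)$ has direction $+j$ whenever $t\in I_j$.

**Observation 8.** *Let $\eta_1,\dots,\eta_n$ be signs, and let $v^j$ have direction $\eta_j j$ for each $j\in[n]$. Then $(\eta_jZ_j(s))_{j\in[n]}$ lies in the cone of $v^1,\dots,v^n$. In particular, $Z(s)$ lies in the cone of $x(t_1),\dots,x(t_n)$ whenever $t_j\in I_j$ for all $j$.*

**Proof.** Divide coordinate $j$ by $\eta_jZ_j(s)$, and rescale each $v^j$ by a positive factor. The matrix $A$ with columns $v^j$ then differs from the identity by infinitesimals. So the solution of $A\lambda=(1,\dots,1)$ is positive. ∎

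We call the indices $j\in[d]$ of the ratios *gaps*, and we order them by rate of growth. For $j<l$, compare
$$\rho_j(t_2)/\rho_j(t_1)\quad\text{and}\quad\rho_l(t_4)/\rho_l(t_3),\qquad t_1<t_2<t_3<t_4. \tag{1}$$
The outcome does not depend on the times. Write $j\prec l$ if the first quantity is at most the second, and $l\prec j$ otherwise. By subdividing the interval of the $\prec$-larger gap, we see that *every power of the smaller quantity in (1) is $\ll$ the larger one*.

For $j<l<m$, comparing on three successive intervals shows that $j\prec l\prec m$ implies $j\prec m$, and that $m\prec l\prec j$ implies $m\prec j$. So there are no cyclic triples, and $\prec$ is a total order. For $p<q$ in $[n]$, the *top gap between $p$ and $q$* is the $\prec$-largest of $p,\dots,q-1$.

**Lemma 9.** *Let $r$ be the top gap between $p$ and $q$. If two cut vectors satisfy $s_r<s'_r$, then $Z_q(s)/Z_p(s)\ll Z_q(s')/Z_p(s')$.*

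**Proof.** The right side divided by the left side is $\prod_{j=p}^{q-1}\rho_j(s'_j)/\rho_j(s_j)$. The factor with $j=r$ is infinite. A factor smaller than $1$ has $s'_j<s_j$. If $j<r$, then $s'_j<s_j<s_r<s'_r$. If $j>r$, then $s_r<s'_r<s'_j<s_j$. In both cases (1) applies, so every power of the reciprocal of this factor is $\ll$ the factor with $j=r$. Hence the product is infinite. ∎

**Observation 10.** *Let $w^0,\dots,w^r\in K^r$ have positive coordinates, and suppose that $w^{l}_{j+1}/w^{l}_j\ll w^{l+1}_{j+1}/w^{l+1}_j$ for all $j,l$. Then $\sum_l(-1)^lc_lw^l=0$ for some $c_0,\dots,c_r>0$.*

**Proof.** Let $c_l$ be the determinant of the vectors other than $w^l$, in their given order. Cramer's rule gives the identity. In the expansion of $c_l$, undoing an inversion multiplies the absolute value of a term by an infinite factor. So the diagonal term dominates, and $c_l>0$. ∎

### 3.3 Two colors

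Let $k=2$. Write $x(t)$ for the *red* vectors and $y(t)$ for the *blue* vectors, and use the coordinates that Lemma 7 provides for $x$.

A net of $d+2$ vectors is now easy to find. The vector $Z(s)$ handles every coloring in which red occurs in all $d+1$ windows. A window without red is entirely blue, and one more vector per window handles that case. The next lemma saves one vector, by producing a window whose color does not matter.

**Lemma 11.** *Fix a cut vector $s$. There are an index $i\in[n]$, a prescribed color for each window $I_l$ with $l\ne i$, and a vector $z=(\pm Z_l(s))_{l\in[n]}$ with the following property. For any times $t_l\in I_l$, $l\in[n]$, the vector $z$ lies in the cone generated by the vectors of the prescribed colors at the times $t_l$, $l\neq i$, together with either one of $x(t_i)$ and $y(t_i)$.*

**Proof.** *Step 1: the directions of the blue vectors.* Each coordinate $y_j(t)$ has a constant sign, possibly zero. Say that $q$ *beats* $p$ in window $i$ if
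$$|y_p(t)|/Z_p(s)<|y_q(t)|/Z_q(s)\qquad\text{for }t\in I_i.$$
By homogeneity, this depends neither on $s$ nor on the choice of $t\in I_i$. Slightly moving a cut whose gap lies between $p$ and $q$ multiplies or divides $Z_q/Z_p$ by an infinite factor, as we please. Hence nonzero coordinates never tie, and the displayed inequality implies the same inequality with $\ll$. So there is a map $\sigma:[n]\to[n]$, independent of $s$, such that $y(t)$ has direction $\pm\sigma(i)$ for $t\in I_i$.

Let $p<q$, and let $r$ be the top gap between them. We claim:

(A) If $q$ beats $p$ in window $i$, then it does so in window $i'$, provided that $i\le r$ or $i'>r$.

(B) If $p$ beats $q$ in window $i$, then it does so in window $i'$, provided that $i>r$ or $i'\le r$.

For (A), take $t\in I_i$. Under either proviso there is a cut vector $s'$ that has $t$ in its window $i'$ and satisfies $s'_r<s_r$. By Lemma 9, passing to $s'$ decreases $Z_q/Z_p$, so $q$ still beats $p$. The proof of (B) is the same, with $s'_r>s_r$.

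It follows that
$$\sigma(i)=j\ \Longrightarrow\ \sigma(i')=j\ \text{ for all } i' \text{ between } i \text{ and } j, \text{ inclusive}. \tag{2}$$
Indeed, suppose that $i\le i'\le j$. In window $i'$, the index $j$ beats every smaller index by (A), since $i\le i'$. It beats every larger index by (B), since the relevant top gap is at least $j\ge i'$. The case $j\le i'\le i$ is symmetric.

Let $B$ be the set of fixed points of $\sigma$. By (2), it is also the image of $\sigma$. Suppose that $y_i>0$ for some $i\in B$. Then both colors have direction $+i$ in window $i$. We prescribe red in all other windows, take $z=Z(s)$, and conclude by Observation 8. So we may assume that
$$y_j<0\quad\text{for all } j\in B .$$

*Step 2: cancellation inside $B$.* Suppose that $j,j+1\in B$ and $t<t'$. Since $\sigma(j)=j$, placing the $j$th cut at $t'$, with $t$ in window $j$, gives $y_{j+1}(t)/y_j(t)\ll\rho_j(t')$. Likewise, $\sigma(j+1)=j+1$ gives $\rho_j(t)\ll y_{j+1}(t')/y_j(t')$. Using an intermediate time to compare two blue vectors, we obtain
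$$0<u_{j+1}/u_j\ll u'_{j+1}/u'_j\qquad\text{for all }u\in\{x(t),y(t)\},\ u'\in\{x(t'),y(t')\}.$$
On the coordinates in $B$, red vectors are positive and blue vectors are negative. So Observation 10 gives the following.

(C) Let $J\subseteq B$ be a nonempty set of consecutive indices. Any $|J|+1$ vectors at increasing times, with alternating colors, have a combination with positive coefficients that vanishes on $J$.

No such combination is the zero vector, since all our vectors have last coordinate $1$ in the original basis. Hence $B\ne[n]$.

*Step 3: choosing the window.* Call a gap $j$ *critical* if $\sigma(j)=j+1$ or $\sigma(j+1)=j$. Since $B\ne[n]$, (2) shows that a critical gap exists. Let $i$ be the $\prec$-smallest one. Reversing both time and the order of the coordinates preserves the whole setting, including $\prec$, and exchanges the two kinds of critical gap. So we may assume that $\sigma(i)=i+1$.

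Let $m\in\{i+1,\dots,n\}$ be maximal such that all the gaps $i+1,\dots,m-1$ are $\prec i$. None of these gaps is critical, and $i\prec m$ if $m<n$. Put $J=\{i+1,\dots,m\}$.

We claim that $J\subseteq B$. Certainly $i+1\in B$. Suppose that $l$ is the first element of $J$ outside $B$, and let $q=\sigma(l)$. The gap $l-1$ is not critical, so (2) excludes $q<l$. Thus $q>l$, and the gap $q-1$ is critical by (2). Therefore $l-1\prec i\prec q-1$, and the top gap between $l-1$ and $q$ is at least $l$. Now $q$ beats $l-1$ in window $l$, so by (A) it also does in window $l-1$. This contradicts $l-1\in B$ and proves the claim.

Prescribe the colors red, blue, red, and so on, for the windows $i+1,i+2,\dots,m$. Prescribe red for all windows outside $J\cup\{i\}$. Put $z_l=-Z_l(s)$ where blue is prescribed, and $z_l=Z_l(s)$ elsewhere. Since $J\subseteq B$, the prescribed vector in each window $l\ne i$ has direction $\pm l$, with the sign of $z_l$. By Observation 8, it remains to find a vector of direction $+i$ in the cone. If we are given $x(t_i)$, it is such a vector.

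*Step 4: the case where we are given $y(t_i)$.* The given vectors at the times $t_i<\dots<t_m$ now alternate in color. By (C), their cone contains a vector $v=X+Y$ that vanishes on $J$, where $X$ is a positive combination of the red ones and $Y$ is a positive combination of the blue ones.

Choose a second cut vector $s'$ such that
$$s'_j=s_j\ \ (j<i),\qquad t_m<s'_i<\dots<s'_d,\qquad\text{and}\quad s'_d<s_m\ \text{ if } m<n.$$
All of $t_i,\dots,t_m$ lie in window $i$ of $s'$. So, with respect to $s'$, the vector $X$ has direction $+i$ and the vector $Y$ has direction $-(i+1)$. Since $v_{i+1}=0$, for every $p$ we have
$$\frac{|Y_p|}{Z_p(s')}\le\frac{|Y_{i+1}|}{Z_{i+1}(s')}=\frac{X_{i+1}}{Z_{i+1}(s')}\ll\frac{X_i}{Z_i(s')} .$$
Thus $v$ has direction $+i$ with respect to $s'$. We now compare $s'$ with $s$, coordinate by coordinate.

- For $p\le i$, we have $Z_p(s')=Z_p(s)$.
- For $p\in J$, we have $v_p=0$.
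- For $p>m$, the top gap $r$ between $i$ and $p$ is at least $m$, so $s'_r<s_m\le s_r$. Lemma 9 gives $Z_p(s')\ll Z_p(s)$.

Hence $v$ has direction $+i$ with respect to $s$ as well. ∎

**Proof of Theorem 1.** Given a homogeneous sequence with two colors, take $s$, $i$ and $z$ as in Lemma 11. For each $l\ne i$, apply Lemma 7 and Observation 8 inside $I_l$ to the color that is *not* prescribed there. This gives a nonzero vector $z^l$, defined over a finite set $P_l\subset I_l$, that lies in the cone of the vectors of that color at the times in $I_l\setminus P_l$.

Let $P$ consist of the sets $P_l$ and the times defining $z$, and consider any coloring of the remaining times. If some window $l\neq i$ lacks its prescribed color, then the cone contains $z^l$. Otherwise it contains $z$, by Lemma 11. So these $d+1$ vectors form a net, and Lemma 6 gives $g(2,d)\le d+1$.

For the lower bound, fix $h$ and let $\delta>0$ be small. On the sphere of radius $\sqrt{1+\delta^2}$ about the origin, choose finitely many centers so that every point of the sphere is at distance less than $\delta$ from one of them. The unit ball with center $c$ contains $p$ if and only if
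$$2c\cdot p\ge\delta^2+|p|^2. \tag{3}$$
If $\delta$ is small in terms of $h$ and $d$, then for any $h$ centers a random unit vector $e$ satisfies $|c\cdot e|\ge\delta$ for all of them with positive probability. The two points $\pm\delta e$ then pierce these $h$ balls.

On the other hand, (3) implies that $p\ne0$ and $c\cdot p\ge\delta|p|$. Given $p_1,\dots,p_d$, choose $w$ on the sphere orthogonal to $p_1,\dots,p_{d-1}$ and with $w\cdot p_d\le0$. The ball whose center is nearest to $w$ contains none of the $p_j$. ∎

## 4 Helly-type theorems for more than two piercing

Both lower bounds use the following construction. Suppose that we have points $x^c(t)\in\mathbb R^d$ for $c\in[k]$ and positive integers $t$. The *hull of a partial coloring* $\chi$ of $[M]$ is the convex hull of the points $x^{\chi(t)}(t)$ over the colored times $t$.

**Observation 12.** *Suppose that there is an $E$ such that, for all large $M$, any $N$ points are avoided by the hull of some partial coloring of $[M]$ with at most $E$ uncolored times. Then $g(k,d)>N$.*

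**Proof.** Given $h$, take a large $M>hE$ and the family of all such hulls. It is not $N$-pierceable. Any $h$ of the colorings have a common colored time $t$, and $x^1(t),\dots,x^k(t)$ pierce their hulls. ∎

### 4.1 A fixed number of points

A *demand of length $\ell$* consists of a color in $[k]$ and at least $\ell$ pairwise disjoint, nonempty, bounded open intervals. A coloring of $\mathbb R$ *satisfies* the demand if the color of the demand is absent from at least one of its intervals.

**Lemma 13.** *For every $k\ge1$ there is a $c_k\in(0,1]$ such that, for every real $\ell>0$, any $N<c_k\ell^{k-1}$ demands of length $\ell$ can be satisfied by a single $k$-coloring of $\mathbb R$.*

**Proof.** We use induction on $k$. For $k=1$ take $c_1=1$, so that there are no demands. Let $k\ge2$. By making $c_k$ small, we may assume that $\ell$ is large in terms of $k$. We may also assume that $\ell$ is an integer and that each demand has exactly $\ell$ intervals.

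Cut the line at quantiles of the $N\ell$ midpoints, using at most $\ell/4$ cuts, so that each resulting open *block* contains at most $4N$ midpoints. With at most $\ell^{1/5}$ further cuts per block, divide the blocks into open *cells*, each containing at most $4N\ell^{-1/5}$ midpoints.

Make each block *special*, independently, with probability $\ell^{-1/2}$. The *pieces* are the special blocks and the cells of the other blocks. In each piece, forbid an independent uniformly random color. A demand is *settled* if one of its intervals lies in a piece where its color is forbidden. Put $u=(\ln\ell)^2$. A demand is *heavy* in a special block that contains at least $\ell/(8k)$ of its intervals, and in a cell that contains at least $\ell/(4u)$ of them.

We claim that a given demand is neither settled nor heavy in any piece with probability $O_k(\ell^{-k})$. At least $3\ell/4$ of its intervals lie inside blocks. If they occupy at least $\ell^{3/4}$ blocks, then the demand is unsettled with probability at most $\exp(-\ell^{1/4}/k)$. Otherwise at most $\ell^{3/4+1/5}\le\ell/4$ of them contain a further cut, so at least $\ell/2$ lie inside pieces. If the demand is heavy in no piece, then one of the following happens.

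- At least $\ell/4$ of its intervals lie in special blocks that each contain fewer than $\ell/(8k)$ of them. Multiplied by $8k/\ell$, this count is a sum of independent $[0,1]$-valued variables with mean at most $8k\ell^{-1/2}$. By the Chernoff bound, it reaches $2k$ with probability at most $(4e\ell^{-1/2})^{2k}$.
- At least $\ell/4$ of its intervals lie in cells of non-special blocks. They then occupy at least $u$ pieces. Given the special blocks, the demand is unsettled with probability at most $(1-1/k)^u$.

This proves the claim. By the union bound, we can fix an outcome in which every unsettled demand is heavy in some piece. Assign each unsettled demand to such a piece. Its color is not forbidden there.

For small $c_k$ and large $\ell$, a special block receives at most
$$32kN/\ell<c_{k-1}\big(\ell/(8k)\big)^{k-2}$$
demands, and a cell receives at most
$$16uN\ell^{-6/5}<c_{k-1}\big(\ell/(4u)\big)^{k-2}$$
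demands. By induction, each piece can be colored with its $k-1$ permitted colors so as to satisfy the demands assigned to it. The settled demands are then satisfied too. Color the remaining points arbitrarily. ∎

**Proof of Theorem 2.** For the upper bound, suppose that all homogeneous sequences with $k-1$ colors have $T$-nets. Given a sequence with $k$ colors, take a vector $Z(s)$ for color $k$. Inside each of its $n$ windows, take a $T$-net for the other colors. A coloring either uses color $k$ in all windows or omits it from one of them, so this is a $(1+nT)$-net. Starting from $T=n$ for $k=2$ and applying Lemma 6 gives the stated bound.

For the lower bound, we may assume that $\ell=\lfloor d/k\rfloor-2$ is positive. Choose $k$ disjoint groups of $\ell+2$ coordinates. Let $x^c(t)$ equal
$$\gamma(t)=(1,9^t,9^{2t},\dots,9^{(\ell+1)t})$$
on group $c$ and zero elsewhere.

Consider $N<c_k\ell^{k-1}$ points, and discard those outside the convex hull of all the $x^c(t)$. Each remaining point has a group $c$ on which its coordinates $z_0,\dots,z_{\ell+1}$ are all positive. Put $s_j=\log_9(z_j/z_{j-1})$. If $s_1<\dots<s_{\ell+1}$, create a demand of color $c$ with the intervals $(s_j,s_{j+1})$, $j\in[\ell]$.

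Color $[M]$ by Lemma 13. Then uncolor every integer at distance less than $1/2$ from one of the numbers $s_j$ of any of the points. At most $N(\ell+1)$ times are uncolored.

For each point there is now a $j\in[\ell]$ such that every time $t$ of color $c$ satisfies $t\le s_j-\frac12$ or $t\ge s_{j+1}+\frac12$. (If no demand was created, take $j$ with $s_{j+1}\le s_j$.) The linear form
$$w\mapsto \frac{w_{j-1}}{z_{j-1}}+\frac{w_{j+1}}{z_{j+1}}-\frac{3w_j}{z_j}$$
on group $c$ is nonnegative at $\gamma(t)$ for all these times, and it vanishes on the other colors. It equals $-1$ at the given point. So the hull of the coloring avoids all $N$ points. Observation 12 gives $g(k,d)\ge c_k\ell^{k-1}$. ∎

### 4.2 A fixed dimension

The upper bound combines two ideas from the theory of weak nets: hierarchical nets for points on a curve (see [3]), and the greedy selection argument of [1].

**Proof of Theorem 3, upper bound.** Apply Lemma 7 to the colors one after another. On the resulting interval, which we identify with $\mathbb Q$, each color $c$ has its own vectors $Z^c(s)$. Let
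$$m=d(d+1)+1,\qquad r=\lceil k^{d/(d+2)}\rceil,\qquad M=2^dmr.$$
Group the *cells* $(0,1),\dots,(M-1,M)$ into $m$ *blocks* of $2^dr$ consecutive cells, and fix a time $\tau_j$ inside block $j$. Let $P$ consist of the times defining the bases, the integers $0,\dots,M$, and the times $\tau_j$. Given a coloring, pick a time outside $P$ in each cell and give the cell the color of that time. We build one part of the net for each of two cases.

*Case 1: some color $c$ has at least $2^d$ cells.* Form a balanced binary tree on the cells, in which each internal node splits a range of cells at an integer. Go to the lowest common ancestor of the cells of color $c$, pass to a child that contains at least half of them, and repeat. This yields a chain of $d$ nodes, each with a cell of color $c$ under both children. Their splitting points form a cut vector $s$ with a cell of color $c$ in every window. So the cone of the coloring contains $Z^c(s)$. There are $O_d(M\log^{d-1}M)$ chains of $d$ nodes. Including $Z^c(s)$ for all colors and all chains costs $O_d(kr\log^{d-1}k)$ vectors.

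*Case 2: no color has $2^d$ cells.* Then each block $j$ contains a set $S_j$ of at least $r$ colors. A *pattern* is a set $J\subseteq[m]$ with $1\le|J|\le n$, together with colors $(c_j)_{j\in J}$. A point *serves* the pattern if it is defined over $\{\tau_j:j\notin J\}$ and lies in the convex hull of the points $x^{c_j}(\tau_j)$, $j\in J$. By homogeneity, it stays in this hull when each $\tau_j$, $j\in J$, is replaced by any time inside block $j$. So it suffices that, for every choice of $S_1,\dots,S_m$, some net point serves some pattern with $c_j\in S_j$.

Fix $S_1,\dots,S_m$. For each $(c_1,\dots,c_m)\in\prod S_j$, take a Tverberg partition of the points $x^{c_j}(\tau_j)$ into $d+1$ parts. The lexicographic minimum $z$ of the intersection of their hulls is determined by $d$ of the parts, and its coordinates are rational functions of those parts. It lies in the hull of at most $n$ points of the remaining part. Thus $z$ serves a pattern $(J,(c_j)_{j\in J})$.

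Some $J$ occurs for at least a $2^{-m}$ fraction of the choices. By averaging, this remains true after fixing the colors outside $J$ suitably. There are then at most $n^m$ possibilities for $z$. So a single point serves at least
$$(2n)^{-m}\prod_{j\in J}|S_j|\ \ge\ (2n)^{-m}(r/k)^n\,k^{|J|}$$
of the $k^{|J|}$ patterns on $J$, all of them with $c_j\in S_j$.

As long as some choice of $S_1,\dots,S_m$ has no served pattern, add such a point to the net. All the patterns just counted are newly served. There are at most $2^m$ sets $J$, so the process stops after $O_d((k/r)^{d+1})$ steps.

The two parts together have size $O_d(k^{2-2/(d+2)}\log^{d-1}k)$, and Lemma 6 applies. ∎

For the lower bound we use a quadratic lift of a grid and its hyperplane sections. Bhore, Browne and Zheng [5] used this device for weak nets. Here the grid indexes the colors, and additional coordinates record time.

**Proof of Theorem 3, lower bound.** Let $J\ge9$ be an integer, let $D=J^2$, and let $k=m^D$ with $m$ large. We show that
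$$g\big(k,(D+1)^2+2J\big)\ge\frac{k^{2-8/J}}{16D}. \tag{4}$$
This suffices, since $g$ is nondecreasing in both arguments and the bound $g(k,d)\ge k$ covers small $d$.

The colors are the points $a\in[m]^D$. Put $\hat a=(1,a)$, and choose vectors $\gamma(a)\in\mathbb R^J$ of which any $J$ are linearly independent. Let
$$x^a(t)=\big(\hat a\hat a^{\mathsf T},\ \gamma(a),\ t\gamma(a)\big).$$
Consider $N<k^2/(16Dm^{8J})$ points $z$. Let $V(z)$ be the column space of the matrix part of $z$, and let $R(z)=\{a:\hat a\in V(z)\}$. Call $z$ *low* if $\dim V(z)\le J$. In that case $R(z)$ lies in a flat of dimension at most $J-1$, so $|R(z)|\le m^{J-1}$.

*Choosing the colors.* Put $q=m^{3J}$. Choose $u\in[q]^D$ and $b\in[Dqm]$ uniformly at random. Form a set $S$ by keeping each $a$ with $u\cdot a=b$, independently, with probability $m^{-4J}$. Each color belongs to $S$ with probability $\pi=1/(Dm^{7J+1})$. Call the outcome *good* if:

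- every $z$ with $V(z)\perp(-b,u)$ is low, and
- every low $z$ has $|S\cap R(z)|\le J$.

If $z$ is not low, orthogonality determines at least $J$ coordinates of $(-b,u)$ from the others. So it has probability at most $q^{-J}=k^{-3}$. A low $z$ violates the second condition with probability at most $(m^{J-1}m^{-4J})^{J+1}\le k^{-3}$. Hence the outcome is good with probability at least $1-1/k$.

Let $X=|S|$ for good outcomes and $X=0$ otherwise. Then $\mathbb EX\ge k\pi-1\ge k\pi/2$. Let $Y$ count the low points $z$ with $S\cap R(z)\ne\emptyset$. Then
$$\mathbb EY\le Nm^{J-1}\pi<k^2\pi^2/16\le\mathbb E[X^2]/4 .$$
So we can fix a good outcome with $Y<|S|^2/4$. We will use only colors from $S$.

*Turning points into marks.* Suppose that $z$ is a convex combination of points $x^a(t)$ with $a\in S$. Then $V(z)$ is the span of the vectors $\hat a$ that have positive weight. So $z$ is low, and those colors lie in $S\cap R(z)$. The vectors $\gamma(a)$, $a\in S\cap R(z)$, are independent. Therefore $z$ determines the total weight of each color and, when that weight is positive, the weighted mean of its times.

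Choose one color of positive weight, and put a *mark* of that color at its mean time. There are at most $Y$ marks. If each color is used only on an interval that contains none of its own marks, then the hull of the coloring avoids all $N$ points.

*Coloring the line.* Since $Y<|S|^2/4$, there are $s>|S|/2$ colors of $S$ that each have fewer than $s$ marks. Sweep the line from the left. Among those of the $s$ colors not yet used, take the one whose next mark is farthest to the right, counting a missing mark as $+\infty$. Use it on the open interval up to that mark. Each step that ends at a finite point passes at least one mark of every unused color. So the sweep reaches $+\infty$ within $s$ steps, and it leaves at most $k$ times uncolored. Observation 12 now gives (4). ∎

## 5 Application in Cluster Testing

The next theorem identifies the number of points for which a robust Helly theorem, of the kind conjectured in [9], is true. Families may have repeated members.

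**Theorem 14.** *For all $k,d$ there are $h$ and $c>0$ such that the following holds for every $0<\epsilon\le1$. Let $\mathcal F$ be a finite family of at least $h$ convex sets in $\mathbb R^d$, and suppose that any $g(k,d)$ points miss at least $\epsilon|\mathcal F|$ of them. Then at least a fraction*
$$c\left(\frac{\epsilon}{\log(2/\epsilon)}\right)^{h}$$
*of the $h$-element subfamilies are not $k$-pierceable. With $g(k,d)-1$ in place of $g(k,d)$, there is no $h$ for which a positive fraction is guaranteed for all $\epsilon$.*

**Proof.** Let $T=g(k,d)$, and let $h$ be as in the definition of $g$. By Lemma 5, there is an $m\ge h$ with $m=O_{k,d}(\epsilon^{-1}\log(2/\epsilon))$ such that $m$ independent uniform samples fail to be $T$-pierceable with probability at least $1/2$. When they fail, some $h$ of them are not $k$-pierceable. So $h$ independent samples fail to be $k$-pierceable with probability at least $1/(2m^h)$. Completing the sample at random to $h$ distinct members gives a uniformly random $h$-element subfamily, and preserves this failure.

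For the last assertion, take a family $\mathcal F_0$ with property $\Pi(k,h)$ that is not $(T-1)$-pierceable, and repeat all its members equally often. Any $T-1$ points miss at least a fraction $1/|\mathcal F_0|$ of the resulting family. Yet all its $h$-element subfamilies are $k$-pierceable. ∎

In particular, the conjecture of [9] fails as stated for $k=2$ and $d\ge2$. It becomes true with subfamilies of size $h(d)$ and with $d+1$ points in the conclusion.

Let $A$ be any convex body. A point $p$ lies in $v+A$ exactly when $v\in p-A$. So a point set can be covered by $k$ translates of $A$ exactly when the sets $p-A$ are $k$-pierceable. Consider the tester that repeatedly samples $h$ input points and rejects if they cannot be covered by $k$ translates. It accepts every input that $k$ translates can cover. By Theorem 14, after polynomially many rounds in $1/\epsilon$ it rejects, with probability at least $2/3$, every input for which any $g(k,d)$ translates miss at least an $\epsilon$ fraction of the points.

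The testers of [2, 10] need no additional clusters, but their witnesses grow as $\epsilon\to0$. Here the size of a witness depends only on $k$ and $d$.

## 6 Conclusion and Open Problems

We showed that local two-pierceability of convex sets in $\mathbb R^d$ implies piercing by $d+1$ points, and that this number is optimal. For $k$ points, we determined the order of growth in $d$ and the limiting exponent of growth in $k$. Three questions remain.

- How small can $h(d)$ be in Theorem 1, in particular for $d=2$?
- Theorem 2 gives $g(3,d)\le(d+1)^2+1$. What is the exact value?
- Is $g(k,2)$ linear in $k$?
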